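# Provably bounded influence for regression neural networks, with the optimal dependence on dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded-influence estimators are classically built from the information matrix of a smooth, identifiable model. Neural networks need not be smooth or identifiable, and the influence bounds available for them depend on the design and on the unknown weights. We show that no such regularity is needed. For every bounded class of regression functions with pseudo-dimension $d$, we construct a predictor whose fitted values move by at most $C\sqrt d/n$, in mean absolute value, when one of the $n$ observations is replaced by an arbitrary point. This holds for every dataset, with a universal constant $C$. The same predictor has risk $C(\sqrt{d/n}+\epsilon)$ when an adversary replaces a fraction $\epsilon$ of the covariates and responses. The order $\sqrt d/n$ cannot be improved, even for linear models. For ReLU networks with $W$ parameters and $L$ hidden layers, the gross-error sensitivity is $O(\sqrt{WL\log W})$ for all designs and weights. The same guarantees hold in total variation for every family of densities with pseudo-dimension $d$, which covers unbounded networks with an unknown error scale. The proofs rest on a Lipschitz extension theorem for Vapnik–Chervonenkis classes, which we derive from optimal PAC learning.

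## 1 Introduction

Regression neural networks (NNs) are routinely fitted to data with outliers in both responses and covariates. Robust statistics asks two things of such a fit. It should stay near the truth when a small fraction of the data is wrong, and no single observation should move it by more than $O(1/n)$. The second requirement is bounded influence, or B-robustness, and the constant in $O(1/n)$ is the gross-error sensitivity (Hampel et al., 1986). In a regular model with $d$ parameters the standardized sensitivity is at least $\sqrt d$. In linear regression this order is attained by the estimator of Krasker and Welsch (1982).

The first requirement can be met without regularity. Minimum distance and test-based estimators need only a bound on a combinatorial dimension of the model (Yatracos, 1985; Baraud, 2021), and their contamination bias can be free of the dimension (Donoho and Liu, 1988; He and Simpson, 1993). These guarantees, however, allow one observation to move the fit by its entire statistical error $\sqrt{d/n}$.

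Ghosh and Jana (2026) took up the second requirement for NNs. Their rRNet minimizes a $\beta$-divergence loss. They computed the influence function (IF) of its predictor, allowing non-smooth and non-identifiable architectures, and showed that it is bounded in the outlying response. The bound contains the pseudo-inverse of a Gram matrix of gradients, so it depends on the design and on the weights. It need not be of order $1/n$ even for a one-parameter model (Example 2.1). The classical remedy downweights leverage points using the design matrix. For an NN that matrix depends on the unknown weights and can change rank. It is therefore unclear whether any accurate NN predictor has uniformly bounded influence.

In this article we construct one and determine the optimal order of its sensitivity. For any bounded class of pseudo-dimension $d$, our predictor $\widehat\mu$ satisfies

$$
\frac1n\sum_{i=1}^n\big|\widehat\mu_{\mathcal D}(x_i)-\widehat\mu_{\mathcal D'}(x_i)\big|\le \frac{C\sqrt d}{n}
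$$

for all datasets $\mathcal D,\mathcal D'$ that differ in one observation. Its risk under a fraction $\epsilon$ of adversarial replacements is at most $C(\sqrt{d/n}+\epsilon)$, and $\epsilon$ need not be known. We also prove a matching lower bound, a version for prediction at new covariates, and a version for general statistical models. The results concern what is statistically possible: the predictor is not computationally efficient, and it need not itself belong to the model.

We know of no earlier rate-optimal estimator for general classes with influence $C(d)/n$, for any function $C(d)$. Bousquet and Elisseeff (2002) obtain stability from convexity and regularization. Chakraborty, Luo and Barber (2026) determine the cost of worst-case stability in several mean estimation problems and in nonparametric regression. Iverson et al. (2026) study the sensitivity of robust mean estimators at typical samples. For classification with a general Vapnik–Chervonenkis (VC) class, Dagan and Feldman (2020) obtain pointwise stability, which at the optimal error rate has order $\sqrt{d/n}$ up to logarithms. Exponential weighting over a finite net, as in Bun et al. (2019), pays for the logarithm of the size of the net, which has order $d\log n$.

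Our construction minimizes a randomly perturbed criterion and predicts by a difference of optimal values, as is done in online learning (Kalai and Vempala, 2005; Cesa-Bianchi and Shamir, 2011). Combining estimates across dyadic scales is standard in Lipschitz extension theory (Lee and Naor, 2005). We pass from $L^2$ to $L^1$ estimates through level sets and a rounding map that is flat near $0$ and $1$. To our recollection, this device underlies the recent solution of Ball's extension problem (OpenAI, 2026; see also Naor, 2026), and we claim no novelty for it. The main new ingredient is Lemma 3.1, which turns the optimal PAC learner of Hanneke (2016) into a substitute for uniform convergence with no logarithmic loss.

Section 2 describes the model and a robust measure of fit. Section 3 converts this measure into a predictor. Sections 4 and 5 give the local and global robustness results, and Section 6 concludes. Appendix A states the results used from the literature, and Appendix B contains the proofs.

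## 2 Robust comparison of regression neural networks

### 2.1 Model setup and notation

The data are $\mathcal D=\{(x_i,y_i):1\le i\le n\}$, with covariates in a Borel set $\mathcal X\subseteq\mathbb R^p$. The *pseudo-dimension* of a function class $\mathcal F$ is the VC dimension of the subgraphs $\{(x,t):t<\mu(x)\}$, $\mu\in\mathcal F$. Our only assumption on the regression class is the following.

**(N)** $\mathcal F$ is a countable class of measurable functions $\mathcal X\to[-1,1]$ with pseudo-dimension at most $d$, where $d\ge1$.

The main example is a multilayer perceptron (MLP) with arbitrary rational weights and its output clipped to $[-1,1]$. Real weights are covered by approximation, since our risk bounds allow misspecification. For a ReLU MLP with $W$ parameters and $L$ hidden layers, $d=O(WL\log W)$ (Bartlett et al., 2019). For a sigmoid MLP, $d=O(W^4)$ (Karpinski and Macintyre, 1997).

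The influence bounds need no regression model for the data. For the accuracy bounds, we assume that the clean law $F$ of $(X,Y)$ satisfies:

**(A)** $X\sim P$ and $Y=\mu_0(X)+\varepsilon$ with $|\mu_0|\le1$. Given $X$, the error $\varepsilon$ is symmetric about zero and $\Pr(|\varepsilon|\le1\mid X)\ge1/2$.

The design law $P$ is arbitrary and unknown. The errors may be heteroscedastic and need no moments. If the bounds in (N) and (A) hold with a known $B$ in place of $1$, rescaling multiplies our estimates by $B$.

We write $\|g\|_\lambda=\int|g|\,d\lambda$, and $\|\lambda\|$ for the total variation norm of a signed measure. For probability laws, $\mathrm{TV}(G,G')=\frac12\|G-G'\|$. The covariate marginal of $G$ is $G_X$. The letters $C,c$ denote positive universal constants that may change from line to line.

**Example 2.1 (Leverage under the $\beta$-divergence loss).** By Corollary 4.1.1 of Ghosh and Jana (2026), the first-order effect of the $i$-th response on the rRNet prediction at $x$ is a function of the residual times

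$$
\nabla_\theta\mu(x,\theta)^\top\Big[\sum_j\nabla_\theta\mu(x_j,\theta)\nabla_\theta\mu(x_j,\theta)^\top\Big]^{+}\nabla_\theta\mu(x_i,\theta).
$$

Take $\mu(x,\theta)=\theta x$, with $x_1=1$ and $x_j=(n-1)^{-1/2}$ for $j\ge2$. For $i=1$ this factor is $x/2$, which is at least $1/(2\sqrt n)$ at every design point. So for every $\beta$, the first-order effect of one response is as large as the statistical error, although $d=1$. ∎

### 2.2 A discrepancy based on pairwise tests

Let $\psi(t)=\max(-2,\min(t,2))$ be Huber's function. For $\mu,\mu'\in\mathcal F$, put

$$
\tau_{\mu,\mu'}(x,y)=2\,\mathrm{sign}\big(\mu'(x)-\mu(x)\big)\,\psi\Big(y-\frac{\mu(x)+\mu'(x)}2\Big).
$$

This is positive when the observation favours $\mu'$ over $\mu$. For a law $G$ on $\mathcal X\times\mathbb R$ and a law $Q$ on $\mathcal X$, define the *discrepancy*

$$
s_{G,Q}(\mu)=\sup_{\mu'\in\mathcal F}\Big\{\tfrac12\|\mu-\mu'\|_Q+E_G\,\tau_{\mu,\mu'}\Big\}\in[0,5].
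$$

Criteria of this kind are familiar from test-based estimation (Baraud, 2021).

**Lemma 2.1.** *Under (N), the following hold for all $\mu,\mu'\in\mathcal F$.*

*(a) $\|\mu-\mu'\|_Q\le s_{G,Q}(\mu)+s_{G,Q}(\mu')$.*

*(b) $\|s_{G,Q}-s_{G',Q'}\|_\infty\le8\,\mathrm{TV}(G,G')+\mathrm{TV}(Q,Q')$.*

*(c) If $F$ satisfies (A), then $s_{F,P}(\mu)\le2\|\mu-\mu_0\|_P$.*

*(d) Let $G_n$ be the empirical law of $n$ independent observations with average law $G$. Let $Q_k$ be the empirical law of $k$ independent covariates with average law $Q$. Then*

$$E|s_{G_n,Q_k}(\mu)-s_{G,Q}(\mu)|\le C\sqrt{d/\min(n,k)}.$$

By (a), (c) and (d), a minimizer of the discrepancy is accurate. By (b), one observation changes the discrepancy by $O(1/n)$. The minimizer may nevertheless jump, so we replace minimization by a Lipschitz operation.

## 3 From discrepancies to stable predictions

### 3.1 The stabilization theorem

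Let $\mathcal H$ be a countable class of measurable $\{0,1\}$-valued functions on a standard Borel space $\Omega$, with VC dimension at most $d$. Call $s:\mathcal H\to[0,\infty)$ *compatible* with a measure $\lambda$ if

$$
\|h-h'\|_\lambda\le s(h)+s(h')\qquad\text{for all }h,h'\in\mathcal H.
$$

**Theorem 3.1 (Stabilization).** *To every finite measure $\lambda$ and every $s$ compatible with it, one can assign a measurable function $\mathcal R(s,\lambda):\Omega\to[0,1]$ such that:*

*(a) $\|\mathcal R(s,\lambda)-h\|_\lambda\le C\,s(h)$ for all $h\in\mathcal H$;*

*(b) for any two such pairs,*

$$\|\mathcal R(s,\lambda)-\mathcal R(s',\lambda')\|_\lambda\le C\sqrt d\,\big(\|s-s'\|_\infty+\|\lambda-\lambda'\|\big).$$

*The same holds, with $\lambda'=\lambda$, for any fixed $\sigma$-finite $\lambda$ under which every $h\in\mathcal H$ is integrable.*

For regression, take $\Omega=\mathcal X\times[-1,1]$, $h_\mu(x,t)=\mathbf 1\{t<\mu(x)\}$ and $\lambda_Q=Q\otimes\mathrm{Leb}$. Then $\|h_\mu-h_{\mu'}\|_{\lambda_Q}=\|\mu-\mu'\|_Q$, so $s_{G,Q}$ is compatible with $\lambda_Q$. We define

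$$
T(G,Q)(x)=-1+\int_{-1}^1\mathcal R(s_{G,Q},\lambda_Q)(x,t)\,dt,\qquad T(G)=T(G,G_X).
$$

Theorem 3.1 and Lemma 2.1(b) give

$$
\|T(G,Q)-\mu\|_Q\le C\,s_{G,Q}(\mu)\qquad(\mu\in\mathcal F), \tag{1}
$$

$$
\|T(G,Q)-T(G',Q')\|_Q\le C\sqrt d\,\{\mathrm{TV}(G,G')+\mathrm{TV}(Q,Q')\}. \tag{2}
$$

The *fitted regression function* is $\widehat\mu_{\mathcal D}=T(G_n)$, where $G_n$ is the empirical law of $\mathcal D$.

For prediction at a new point $x$, let $n\ge2$ and $k=\lfloor n/2\rfloor$. Let $G_k$ be the empirical law of the first $k$ observations, and let $Q^x$ be the empirical law of $x_{k+1},\dots,x_n,x$. The *out-of-sample predictor* is

$$
\widetilde\mu_{\mathcal D}(x)=T(G_k,Q^x)(x).
$$

**Remark 3.1 (Lipschitz extension).** Let $M_0$ be a subset of any metric space $M$, and let $g:M_0\to\mathcal F\subset L^1(Q)$ be $1$-Lipschitz. For $z\in M$, put

$$s_z(\mu)=\inf_{z'\in M_0}\{\mathrm{dist}(z,z')+\|g(z')-\mu\|_Q\}.$$

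These functions are compatible with $\lambda_Q$ and $1$-Lipschitz in $z$, and $s_z(g(z))=0$ on $M_0$. Hence $g$ extends to a $C\sqrt d$-Lipschitz map $M\to L^1(Q)$. This is a nonlinear counterpart of the Kadec–Snobar bound $\sqrt d$ for projections onto $d$-dimensional subspaces. A class with $k$ elements has pseudo-dimension at most $\log_2k$, which gives the order $\sqrt{\log k}$ familiar from Johnson and Lindenstrauss (1984) and Naor (2026). Our interest is in infinite classes, whose local covering numbers are not bounded in terms of $d$. ∎

### 3.2 Construction of the map $\mathcal R$

We perturb the discrepancy by random signs attached to a Poisson sample. This requires an upper bound on the number of sample points at which two members of $\mathcal H$ differ. A uniform bound would cost a logarithm. The next lemma avoids this by giving each $h$ its own random allowance.

**Lemma 3.1.** *There is a universal $a\in(0,1)$ with the following property. For finite measures $\nu$, functions $h\in\mathcal H$ and finite counting measures $\pi$, there are numbers $\kappa_\nu(h,\pi)\ge0$ such that:*

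*(a) $a\,\pi(h\ne h')\le2\nu(h\ne h')+\kappa_\nu(h,\pi)+\kappa_\nu(h',\pi)$ for all $h,h',\pi$;*

*(b) $E\kappa_\nu(h,\Pi)\le2d$ when $\Pi$ is a Poisson process with intensity $\nu$;*

*(c) $|\kappa_\nu(h,\pi)-\kappa_{\nu'}(h,\pi)|\le\|\nu-\nu'\|$, and adding one point to $\pi$ changes $\kappa_\nu(h,\pi)$ by at most $a$.*

For finite $\lambda$, the map $\mathcal R(s,\lambda)$ is defined in four steps.

1. **Perturb.** Fix $m>0$. For a finite configuration $\omega=\{(z_j,u_j)\}$ in $\Omega\times\{-1,1\}$, put $\pi=\sum_j\delta_{z_j}$ and
$$
\ell(h)=\frac{2m\,s(h)+\kappa_{m\lambda}(h,\pi)}a,\qquad \Phi(\omega)=\inf_{h\in\mathcal H}\Big\{2\ell(h)+\sum_ju_jh(z_j)\Big\}.
$$

2. **Take a difference.** Let $\Pi$ be a Poisson process with intensity $m\lambda$, marked with independent uniform signs. Set
$$
U_m(z)=\tfrac12E\big[\Phi(\Pi+\delta_{(z,1)})-\Phi(\Pi+\delta_{(z,-1)})\big].
$$
Since $\ell$ does not depend on the signs, $0\le U_m\le1$.

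3. **Round.** For $k\in\mathbb Z$, put $V_k=\chi(U_{d2^{-k}})$, where $\chi(t)=\max(0,\min(3t-1,1))$.

4. **Choose the scale.** Let $r=\inf s$. If $r>0$, set
$$
\mathcal R(s,\lambda)=\sum_k\rho_k(r)V_k,\qquad\rho_k(r)=(1-|\log_2r-k|)_+.
$$
If $r=0$, set $\mathcal R(s,\lambda)=\limsup_jh_j$, where $h_j$ is the first member of $\mathcal H$, in a fixed enumeration, with $s(h_j)\le2^{-j}$.

**Lemma 3.2.** *Let $U_m$ and $U_m'$ be built from the compatible pairs $(s,\lambda)$ and $(s',\lambda')$. Then, for every $h\in\mathcal H$,*

$$
\|U_m-h\|_\lambda\le C\{s(h)+d/m\}, \tag{3}
$$

$$
\|U_m-U_m'\|_{L^2(\lambda\wedge\lambda')}\le C\sqrt m\,\big(\|s-s'\|_\infty+\|\lambda-\lambda'\|\big). \tag{4}
$$

These estimates explain the order $\sqrt d$. At the chosen scale $m\asymp d/r$, the $L^2$ Lipschitz constant in (4) has order $\sqrt{d/r}$. By (3), rounding confines all changes to a set of measure $O(r)$. The Cauchy–Schwarz inequality then cancels $r$.

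## 4 Local robustness: Bounded influence of optimal order

### 4.1 Upper bounds at every distribution

**Theorem 4.1 (Uniform B-robustness).** *Assume (N).*

*(a) For all laws $G,G'$ on $\mathcal X\times\mathbb R$,*

$$\|T(G)-T(G')\|_{G_X}\le C\sqrt d\;\mathrm{TV}(G,G').$$

*In particular, if $\mathcal D$ and $\mathcal D'$ differ in one observation, then*

$$\frac1n\sum_{i=1}^n|\widehat\mu_{\mathcal D}(x_i)-\widehat\mu_{\mathcal D'}(x_i)|\le\frac{C\sqrt d}n.$$

*(b) Let $\mathcal D$ be an independent and identically distributed (IID) sample from any law $G$. Let $\mathcal D^{i\to z}$ be obtained by replacing its $i$-th observation by $z$. Then*

$$\sup_{i,z}E\|\widetilde\mu_{\mathcal D}-\widetilde\mu_{\mathcal D^{i\to z}}\|_{G_X}\le\frac{C\sqrt d}n.$$

Taking $G'=(1-\epsilon)G+\epsilon\delta_z$ shows that the difference quotients defining the IF have norm at most $C\sqrt d$, for all $G$, $z$ and $\epsilon$. So the IF obeys this bound wherever it exists. The point $z$ may be outlying in its covariate, its response, or both.

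**Remark 4.1 (The norm cannot be strengthened).** Let $\mathcal F=\{0,\mathbf 1_{\{x_0\}}\}$, with no noise and with $k=\lceil4A\sqrt n\rceil\le n$ design points at $x_0$. Suppose a fit has mean absolute error at most $A/\sqrt n$ under both functions. Its value at $x_0$ must change by at least $1/2$ as these $k$ responses are switched one at a time. Some switch therefore moves the fit by at least $(n/k)^{1-1/q}/(2n)$ in the empirical $L^q$ norm. For every $q>1$, this is not $O(1/n)$. ∎

### 4.2 A matching lower bound

Let $X=(u,v)$ be uniform on $\{-1,1\}^K\times\{-1,1\}^q$, and put $D=Kq$. Let $F_\theta$ be the law with standard normal errors and regression function

$$
\mu_\theta(u,v)=\sum_{k,l}\theta_{kl}u_kv_l,\qquad\|\theta\|_1\le1.
$$

This linear model satisfies (A) and has pseudo-dimension at most $D$. On the design,

$$\mu_\theta(u,v)=\sum_k\Big(\Big|u_k+\sum_l\theta_{kl}v_l\Big|-1\Big),$$

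so each $\mu_\theta$ is a ReLU network with $2K$ hidden nodes.

**Theorem 4.2 (Optimality).** *Let $Z_0,\dots,Z_n$ be IID from $F_\theta$, with $Z_i=(X_i,Y_i)$. Let $g=g(Z_0,\dots,Z_n)$ be any statistic such that, for some $A\ge1$,*

$$\sup_{\|\theta\|_1\le1}E_\theta|g-\mu_\theta(X_0)|\le A\sqrt{D/n}.$$

*If $n\ge CA^4D^2$, then*

$$\sup_{\|\theta\|_1\le1}\ \sup_{1\le i\le n}\ \sup_z\ E_\theta|g-g^{i\to z}|\ge\frac{c\sqrt D}{An}.$$

A statistic that ignores $Y_0$ is an out-of-sample prediction. A general statistic is a fitted value in a sample of size $n+1$, and averaging over permutations reduces any in-sample procedure to a symmetric one. Hence neither part of Theorem 4.1 can be improved among estimators with risk $O(\sqrt{d/n})$.

For ReLU networks with one hidden layer whose width lies between $2$ and $p$, one can take $D\asymp W$. Our bound $\sqrt{W\log W}/n$ for these networks is therefore optimal up to a logarithmic factor.

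## 5 Global robustness: Maximum bias and risk

### 5.1 Regression under adversarial contamination

The factor $\sqrt d$ in Theorem 4.1 does not enter the contamination bias.

**Theorem 5.1.** *Assume (N), let $F$ satisfy (A), and put $\alpha=\inf_{\mu\in\mathcal F}\|\mu-\mu_0\|_P$.*

*(a) For every law $G$,*

$$\|T(G)-\mu_0\|_P\le C\{\alpha+\mathrm{TV}(G,F)\}.$$

*In particular, $T$ is Fisher consistent when $\alpha=0$.*

*(b) Let $\mathcal D$ consist of $n$ independent observations with average law $F$. Then*

$$E\sup_{\mathcal D'}\frac1n\sum_{i=1}^n|\widehat\mu_{\mathcal D'}(x_i)-\mu_0(x_i)|\le C\Big(\alpha+\epsilon+\sqrt{d/n}\Big).$$

*Here the $x_i$ are the clean covariates, and $\mathcal D'$ ranges over all datasets differing from $\mathcal D$ in at most $\epsilon n$ observations.*

*(c) If $\mathcal D$ is IID from a law $G$ with $\mathrm{TV}(G,F)\le\epsilon$, then*

$$E\|\widetilde\mu_{\mathcal D}-\mu_0\|_P\le C\Big(\alpha+\epsilon+\sqrt{d/n}\Big).$$

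Part (b) covers both fixed and random designs. Expectations of suprema over datasets are outer expectations; the proofs supply measurable upper bounds.

### 5.2 General models, unbounded networks and unknown scale

Boundedness and symmetry can be dropped when the fit is reported as a density. We identify a density with its law.

**Theorem 5.2.** *Let $\mathcal P$ be a countable family of probability densities with respect to a $\sigma$-finite measure $\Lambda$ on a standard Borel space. Suppose that $\mathcal P$ has pseudo-dimension at most $d$. There is a density estimator $\widehat p$ such that, for all datasets differing in one observation,*

$$\mathrm{TV}(\widehat p_{\mathcal D},\widehat p_{\mathcal D'})\le C\sqrt d/n.$$

*Moreover, if $\mathcal D$ consists of $n$ independent observations with any average law $G$, then*

$$E\sup_{\mathcal D'}\mathrm{TV}(\widehat p_{\mathcal D'},G)\le C\Big(\inf_{p\in\mathcal P}\mathrm{TV}(p,G)+\epsilon+\sqrt{d/n}\Big),$$

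*where $\mathcal D'$ ranges as in Theorem 5.1(b).*

**Example 5.1 (ReLU networks with Gaussian errors).** Consider the model implemented by Ghosh and Jana (2026), in which $Y\mid x\sim N(\mu(x,\theta),\sigma^2)$. Take $\Lambda=Q\otimes\mathrm{Leb}$ for a given design law $Q$. Let $\mu$ be an unclipped ReLU MLP, with no bounds on $\theta$ or on $\sigma>0$. Rational parameters give a countable dense subfamily.

A point $(x,y,t)$ with $t>0$ lies in the subgraph of the density exactly when

$$(y-\mu(x,\theta))^2<b_1-b_2\log t,$$

where $b_1,b_2$ depend only on $\sigma$. We count sign patterns as in Bartlett et al. (2019), using Fact A.4. Fix $N\ge W+2$ such points. Once the activation patterns of the earlier layers are fixed, each hidden layer contributes at most $NW$ polynomials in $\theta$ of degree at most $L$. The displayed inequality contributes $N$ polynomials in $(\theta,b_1,b_2)$ of degree at most $2L+2$. So there are at most $(CLN)^{(L+1)(W+2)}$ patterns, and $d=O(WL\log W)$.

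Theorem 5.2 thus gives influence $O(\sqrt{WL\log W}/n)$, uniformly in the design, the weights and the error scale. ∎

## 6 Concluding remarks

Finite pseudo-dimension is enough for bounded influence. It yields gross-error sensitivity $O(\sqrt d)$ at every distribution, together with risk $O(\sqrt{d/n})$ and a contamination bias free of $d$. Non-smooth activations, redundant parameters and leverage points therefore cost nothing beyond their contribution to $d$.

The result has three limitations. The constants are large, and we make no claim of asymptotic efficiency. The construction requires global optimization over the class. Finally, with an unknown design, the influence bound at new covariates holds in expectation, whereas the bound for fitted values holds for every dataset. Finding a practical training method with the same sensitivity remains open.

## Appendix A. Background results

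**Fact A.1** (Hanneke, 2016, proof of the main theorem). There is a learning rule $\mathbb A$, depending only on $\mathcal H$, with the following property. Given $k\ge1$ IID points from any law $R$, labelled by any $h\in\mathcal H$, it returns a $\{0,1\}$-valued function. For every $\delta\in(0,1)$, with probability at least $1-\delta$, the error of this function under $R$ is at most

$$\frac{1800}{k+1}\Big(d+\log\frac{18}\delta\Big)\le\frac{c_0}{k+1}\Big(d+\log\frac1\delta\Big),\qquad c_0=7200.$$

The rule is a majority vote of consistent hypotheses. It is measurable if we always select the first consistent member of $\mathcal H$. On the empty sample we let it return $0$.

**Fact A.2** (Last and Penrose, 2017, Chapters 3 and 4). Let $\Pi$ be a Poisson process with $\sigma$-finite intensity $\nu$. If $\nu(S)<\infty$, then $Ee^{a\Pi(S)}=\exp\{(e^a-1)\nu(S)\}$. For nonnegative or integrable $f$, the Mecke formula holds:

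$$E\sum_{z\in\Pi}f(z,\Pi)=\int Ef(z,\Pi+\delta_z)\,\nu(dz).$$

**Fact A.3** (Haussler, 1995; van der Vaart and Wellner, 1996). A $[-1,1]$-valued class of pseudo-dimension at most $d$ has $L^2(R)$ covering numbers at most $(C/\eta)^{2d}$, for every law $R$ and $0<\eta\le1$. Suppose a countable class is bounded by $C$ and has covering numbers at most $(C/\eta)^{Cd}$ for every $R$. Then, for $n$ independent observations, the expected largest deviation of an empirical mean from its expectation is at most $C'\sqrt{d/n}$, with $C'$ depending only on $C$. This follows from symmetrization and Dudley's entropy bound.

**Fact A.4** (Warren, 1968). If $M\ge V$, then $M$ polynomials of degree at most $k$ in $V$ real variables have at most $(CkM/V)^V$ sign patterns.

## Appendix B. Proofs

### B.1 Proof of Lemma 2.1

Part (a) follows by adding the two suprema and using $\tau_{\mu,\mu'}=-\tau_{\mu',\mu}$. Part (b) follows from $|\tau|\le4$ and $0\le\frac12|\mu-\mu'|\le1$.

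For (c), symmetry gives $E[\psi(\varepsilon)\mid X]=0$. For $|t|\le1$,

$$\mathrm{sign}(t)\{\psi(\varepsilon-t)-\psi(\varepsilon)\}\le-|t|\,\mathbf 1\{|\varepsilon|\le1\}.$$

Take $t=(\mu'-\mu)(X)/2$. The argument of $\psi$ in $\tau_{\mu,\mu'}$ is $\varepsilon-t+(\mu_0-\mu)(X)$, and $\psi$ is $1$-Lipschitz. Hence

$$E_F\tau_{\mu,\mu'}\le-\tfrac12\|\mu-\mu'\|_P+2\|\mu-\mu_0\|_P.$$

For (d), fix $\mu$ and write

$$\mathrm{sign}(\mu'-\mu)=\mathbf 1\{\mu'>\mu\}+\mathbf 1\{\mu'\ge\mu\}-1.$$

As $\mu'$ varies, both indicator classes have VC dimension at most $d$. For the second class, slightly lower the thresholds in any finite shattering. Thus $\{\tau_{\mu,\mu'}\}_{\mu'}$ and $\{|\mu-\mu'|\}_{\mu'}$ have uniform covering numbers at most $(C/\eta)^{6d}$. Apply Fact A.3 to each. ∎

### B.2 Proof of Lemma 3.1

For a finite sequence $\zeta$ in $\Omega$, let $\mathcal E(h,\zeta)$ be the set where $\mathbb A$, trained on $\zeta$ with labels from $h$, disagrees with $h$. If $h$ and $h'$ agree on $\zeta$, the learner returns the same function for both. In that case

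$$
\{h\ne h'\}\subseteq\mathcal E(h,\zeta)\cup\mathcal E(h',\zeta). \tag{5}
$$

Let $E_\nu$ denote expectation over a sequence $\zeta$ whose length is Poisson with mean $M=\|\nu\|$ and whose entries are IID from $\nu/M$. If $M=0$, the sequence is empty. Put $b=1/(4c_0)$ and $a=\log(1+b)$.

*Step 1: an exponential moment.* We claim that

$$
E_\nu\exp\{b\,\nu(\mathcal E(h,\zeta))\}\le e^{2d}. \tag{6}
$$

We may assume $M>0$. Given a length $k\ge M/2$, Fact A.1 shows that $b\,\nu(\mathcal E)$ is stochastically dominated by $(d+\xi)/2$, where $\xi$ is standard exponential. These lengths contribute at most $2e^{d/2}$. The remaining lengths have probability at most $e^{-M/8}$ and always satisfy $b\,\nu(\mathcal E)\le M/8$, so they contribute at most $1$. Since $2e^{d/2}+1\le e^{2d}$, (6) follows.

*Step 2: a first allowance.* Define

$$
w_\nu(h,\pi)=\log E_\nu\exp\{a\,\pi(\mathcal E(h,\zeta))\}\ge0.
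$$

Adding a point to $\pi$ increases $w_\nu$ by an amount in $[0,a]$. For a Poisson process $\Pi$ with intensity $\nu$, Fact A.2 and (6) give

$$
E\exp\{w_\nu(h,\Pi)\}\le e^{2d}. \tag{7}
$$

The functions $h,h'$ agree on $\zeta$ with probability $e^{-\nu(h\ne h')}$. By (5) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
e^{-\nu(h\ne h')}e^{\frac a2\pi(h\ne h')}
&\le E_\nu\exp\Big\{\frac a2\pi(\mathcal E(h,\zeta))+\frac a2\pi(\mathcal E(h',\zeta))\Big\}\\
&\le\exp\Big\{\frac{w_\nu(h,\pi)+w_\nu(h',\pi)}2\Big\}.
\end{aligned}
$$

So $w_\nu$ satisfies (a). It satisfies (b) by (7) and Jensen's inequality.

*Step 3: Lipschitz dependence on $\nu$.* The quantity

$$e^{w_\nu(h,\pi)+\|\nu\|}=\sum_{k\ge0}\frac1{k!}\int e^{a\pi(\mathcal E(h,\zeta))}\,\nu^{\otimes k}(d\zeta)$$

increases with $\nu$. Therefore

$$
w_{\nu'}\le w_\nu+\|\nu-\nu'\|\qquad\text{whenever }\nu'\le\nu. \tag{8}
$$

Define

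$$\kappa_\nu(h,\pi)=\inf_{0\le\nu_1\le\nu}\{w_{\nu_1}(h,\pi)+\|\nu-\nu_1\|\}.$$

Then $0\le\kappa_\nu\le w_\nu$, which proves (b). The statement about adding a point passes to the infimum.

For (a), take $\nu_1,\nu_2\le\nu$. By (8),

$$w_{\nu_1\wedge\nu_2}\le w_{\nu_1}+\|\nu-\nu_2\|,\qquad w_{\nu_1\wedge\nu_2}\le w_{\nu_2}+\|\nu-\nu_1\|.$$

In inequality (a) for $w_{\nu_1\wedge\nu_2}$, use the first bound for $h$ and the second for $h'$. Taking infima over $\nu_1$ and $\nu_2$ proves (a) for $\kappa_\nu$.

For the first statement of (c), passing through $\nu\wedge\nu'$ reduces us to the case $\nu'\le\nu$. The bound $\kappa_\nu\le\kappa_{\nu'}+\|\nu-\nu'\|$ is immediate. Conversely, for $\nu_1\le\nu$, (8) gives

$$\kappa_{\nu'}\le w_{\nu_1\wedge\nu'}+\|\nu'-\nu_1\wedge\nu'\|\le w_{\nu_1}+\|\nu-\nu'\|+\|\nu-\nu_1\|.$$

Take the infimum over $\nu_1$.

*Measurability.* The function $w_{\nu_1}(h,\pi)$ is continuous in $\nu_1$ in total variation, so the infimum may be restricted to a countable dense set. Suppose $\nu$ is a multiple of $\sum_i\delta_{x_i}\otimes\mathrm{Leb}$. Then this set can be indexed, independently of the $x_i$, by rational step densities on the summands. So the predictors of Section 3 are jointly measurable in the data and the test point. ∎

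### B.3 Proof of Lemma 3.2

*Proof of (3).* Compatibility and Lemma 3.1(a) give

$$
\pi(h\ne h')\le\ell(h)+\ell(h'). \tag{9}
$$

Fix $h$, the positions $z_j$, and $\delta>0$. For each sign vector $u$, let $h_u$ be the first member of $\mathcal H$ whose objective value is within $\delta$ of $\Phi$. Comparing $h_u$ with $h$ and using (9),

$$2\ell(h_u)\le2\ell(h)+\pi(h_u\ne h)+\delta\le3\ell(h)+\ell(h_u)+\delta.$$

Thus $\ell(h_u)\le3\ell(h)+\delta$. Applying (9) again gives

$$
\pi(h_u\ne h)\le4\ell(h)+\delta. \tag{10}
$$

Write $\partial_j\Phi=\frac12(\Phi|_{u_j=1}-\Phi|_{u_j=-1})$, and let $h^\pm$ be $h_u$ with $u_j$ set to $\pm1$. Using each of $h^\pm$ as a competitor in the other minimization gives

$$h^+(z_j)-\delta/2\le\partial_j\Phi\le h^-(z_j)+\delta/2.$$

Consequently,

$$|\partial_j\Phi-h(z_j)|\le|h^+(z_j)-h(z_j)|+|h^-(z_j)-h(z_j)|+\delta/2.$$

Average over $u$, sum over $j$, apply (10) and let $\delta\to0$. This yields

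$$
E_u\sum_j|\partial_j\Phi-h(z_j)|\le8\ell(h). \tag{11}
$$

Now average over the Poisson positions. Jensen's inequality, the Mecke formula and Lemma 3.1(b) give

$$m\|U_m-h\|_\lambda\le8E\ell(h)\le\frac{16}a\{m\,s(h)+d\}.$$

*Proof of (4).* Put $\lambda_0=\lambda\wedge\lambda'$ and $\Delta=\|s-s'\|_\infty+\|\lambda-\lambda'\|$, which we may assume finite. By Lemma 3.1(c), $|\Phi(\omega)-\Phi'(\omega)|\le4m\Delta/a$ for every $\omega$. Adding a marked point changes either function by at most $3$.

Let $\Pi_0,\Pi_1,\Pi_1'$ be independent marked Poisson processes with intensities $m\lambda_0$, $m(\lambda-\lambda_0)$ and $m(\lambda'-\lambda_0)$. Set

$$\Psi(\omega)=E\Phi(\omega+\Pi_1)-E\Phi'(\omega+\Pi_1').$$

Then $|\Psi|\le4m\Delta/a+3m\|\lambda-\lambda'\|\le7m\Delta/a$. By superposition of Poisson processes,

$$(U_m-U_m')(z)=\tfrac12E\big[\Psi(\Pi_0+\delta_{(z,1)})-\Psi(\Pi_0+\delta_{(z,-1)})\big].$$

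Let $\varphi$ be bounded, with support of finite $\lambda_0$-measure. The Mecke formula gives

$$m\int\varphi\,(U_m-U_m')\,d\lambda_0=E\Big[\Psi(\Pi_0)\sum_{(z,u)\in\Pi_0}u\,\varphi(z)\Big].$$

The signs are independent, so the sum has second moment $m\int\varphi^2d\lambda_0$. The right side is therefore at most $(7m\Delta/a)\sqrt m\,\|\varphi\|_{L^2(\lambda_0)}$. Duality proves (4). ∎

### B.4 Proof of Theorem 3.1

*Part (a).* If $r=0$, compatibility gives $\sum_j\|h_{j+1}-h_j\|_\lambda<\infty$. So $h_j$ converges almost everywhere and in $L^1(\lambda)$, and $\|\mathcal R-h\|_\lambda\le s(h)$.

Suppose $r>0$. The map $\chi$ is $3$-Lipschitz and fixes $0$ and $1$, so (3) gives

$$
\|V_k-h\|_\lambda\le C\{s(h)+2^k\}. \tag{12}
$$

The weights $\rho_k(r)$ sum to one and vanish unless $r/2<2^k<2r$. Since $r\le s(h)$, part (a) follows.

*Part (b).* Keep the notation $\lambda_0,\Delta$, and use primes for objects built from $(s',\lambda')$. Both outputs lie in $[0,1]$ and $\|\lambda-\lambda_0\|\le\Delta$. It therefore suffices to bound their distance in $L^1(\lambda_0)$. Note that $|r-r'|\le\Delta$.

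If $r\le2\Delta$, part (a) bounds this distance by

$$C\inf_h\{s(h)+s'(h)\}\le C(2r+\Delta)\le C\Delta.$$

Suppose $r>2\Delta$, so that $r/2\le r'\le3r/2$. Choose $h$ with $s(h)\le2r$; then $s'(h)\le3r$. Write

$$
\mathcal R-\mathcal R'=\sum_k\{\rho_k(r)-\rho_k(r')\}(V_k-h)+\sum_k\rho_k(r')(V_k-V_k').
$$

Only indices with $r/4<2^k<3r$ occur, and there are at most four of them. Since $|\rho_k(r)-\rho_k(r')|\le3\Delta/r$, (12) bounds the norm of the first sum by $C\Delta$.

For the second sum, put $m=d2^{-k}\le4d/r$. The map $\chi$ is constant on $[0,1/3]$ and on $[2/3,1]$. Hence $V_k=V_k'$ outside

$$S=\{|U_m-h|>1/3\}\cup\{|U_m'-h|>1/3\}.$$

By (3) and Markov's inequality, $\lambda_0(S)\le Cr$. The Cauchy–Schwarz inequality and (4) now give

$$\|V_k-V_k'\|_{\lambda_0}\le3\,\lambda_0(S)^{1/2}\|U_m-U_m'\|_{L^2(\lambda_0)}\le C\sqrt{rm}\,\Delta\le C\sqrt d\,\Delta.$$

*The $\sigma$-finite case.* Fix $m=d2^{-k}$, put $\nu=m\lambda$, and let $\Pi$ be an unmarked Poisson process with intensity $\nu$. Choose sets $\Omega_j\uparrow\Omega$ of finite measure. By (7), for each $h$ the variables $w_{\nu|_{\Omega_j}}(h,\Pi|_{\Omega_j})$ are bounded in $L^2$. Along a diagonal subsequence they converge weakly, for every $h$, to measurable functions $\kappa(h,\Pi)\ge0$ with mean at most $2d$.

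Since $\nu(h\ne h')<\infty$, the counts $\Pi(\{h\ne h'\}\cap\Omega_j)$ converge in $L^2$ to $\Pi(h\ne h')$. Almost sure linear inequalities are preserved by weak limits. So, outside one null set of positions that does not depend on $s$, Lemma 3.1(a) holds for all pairs and every count $\Pi(h=1)$ is finite.

Define $\Phi$ with this $\kappa$, and set $\Phi=0$ on the exceptional configurations. By (9), $\Phi$ is finite. The proof of (11) applies to each finite set of indices $j$, and monotone convergence gives (11) in full. Hence (3) holds. The proof of (4) applies with $\Psi=\Phi-\Phi'$ and does not need Lemma 3.1(c), because $\lambda'=\lambda$. The proofs of (a) and (b) then apply unchanged. ∎

### B.5 Proof of Theorem 4.1

Part (a) follows from (2), since $\mathrm{TV}(G_X,G_X')\le\mathrm{TV}(G,G')$.

For (b), let $X_{n+1}\sim G_X$ be an independent test point. Let $Q$ be the empirical law of $X_{k+1},\dots,X_{n+1}$. Denote by $G_k',Q'$ the laws after the replacement, and put

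$$f=|T(G_k,Q)-T(G_k',Q')|.$$

By (2), $\|f\|_Q\le C\sqrt d/n$. The random function $f$ is unchanged by permuting the IID covariates indexed by $J=\{k+1,\dots,n+1\}\setminus\{i\}$. Therefore

$$Ef(X_{n+1})=E\frac1{|J|}\sum_{j\in J}f(X_j)\le2E\|f\|_Q\le\frac{C\sqrt d}n.\qquad∎$$

### B.6 Proof of Theorem 4.2

We combine a correlation identity, of the kind used in privacy lower bounds (Cai, Wang and Zhang, 2021), with the first-order Hoeffding projection. Let $\gamma$ be the supremum to be bounded. Put

$$A_1=100A,\qquad t=A_1\sqrt{D/n},$$

and assume $n\ge64A_1^4D^2$.

Extend the model to all $\theta\in\mathbb R^D$ and draw $\theta\sim N(0,t^2I/D)$. The event $\mathcal B=\{\|\theta\|_1>1\}$ has probability

$$\eta\le E\|\theta\|_1^2\le t^2D\le\frac1{64A_1^2}.$$

Let $\phi(u,v)=(u_kv_l)_{k,l}$. Since $\|\phi\|_2^2=D$, the variable $M=\mu_\theta(X_0)$ is $N(0,t^2)$. Let $\bar g$ and $\bar M$ be $g$ and $M$ clipped to $[-t,t]$.

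*Step 1: accuracy forces correlation.* Gaussian integration by parts gives

$$E[\bar MM]=t^2\Pr(|M|\le t)\ge2t^2/3.$$

Also,

$$E(\bar g-\bar M)^2\le2t\,E|\bar g-\bar M|\le2t\Big(\frac t{100}+2t\eta\Big)\le\frac{t^2}{36}.$$

By the Cauchy–Schwarz inequality, $E[\bar gM]\ge t^2/2$.

Put $\varepsilon_i=Y_i-\mu_\theta(X_i)$. The gradient of the log posterior density of $\theta$ is

$$-D\theta/t^2+\sum_{i=0}^n\phi(X_i)\varepsilon_i,$$

and it has mean zero given the data. Take its inner product with $\bar g\,\phi(X_0)$ and average. With $\xi_i=\langle\phi(X_0),\phi(X_i)\rangle\varepsilon_i$, we obtain

$$
\sum_{i=0}^nE[\bar g\xi_i]=\frac D{t^2}E[\bar gM]\ge\frac D2. \tag{13}
$$

*Step 2: stability limits correlation.* The term $i=0$ is at most $tD\le D/8$. For $i\ge1$, define

$$g_i=E[\bar g\mid\theta,Z_0,Z_i]-E[\bar g\mid\theta,Z_0].$$

Since $E[\xi_i\mid\theta,Z_0]=0$, we have $E[\bar g\xi_i]=E[g_i\xi_i]$. The $g_i$ are projections of $\bar g$ onto mutually orthogonal subspaces, so $\sum_i\|g_i\|_2^2\le t^2$. Replacing $Z_i$ by an independent copy given $\theta$ shows that $E[|g_i|\mathbf 1_{\mathcal B^c}]\le\gamma$.

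The variable $\xi_i$ is independent of $\theta$. It is the product of three independent factors: a standard normal variable, a sum of $K$ random signs, and a sum of $q$ random signs. Thus $E\xi_i^2=D$ and $E\xi_i^4\le27D^2$. Apply the Cauchy–Schwarz inequality on $\mathcal B$, and Hölder's inequality with exponents $2,4,4$ on $\mathcal B^c$. This gives

$$E|g_i\xi_i|\le\sqrt{D\eta}\,\|g_i\|_2+3\sqrt{D\gamma}\,\|g_i\|_2^{1/2}.$$

Moreover,

$$\sum_i\|g_i\|_2\le t\sqrt n=A_1\sqrt D,\qquad\sum_i\|g_i\|_2^{1/2}\le(nA_1\sqrt D)^{1/2}.$$

Substituting into (13) and using $A_1\sqrt\eta\le1/8$,

$$\frac D2\le\frac D8+\frac D8+3\big(D\gamma nA_1\sqrt D\big)^{1/2}.$$

Hence $\gamma\ge\sqrt D/(144A_1n)$. ∎

### B.7 Proof of Theorem 5.1

Fix $\mu\in\mathcal F$. If $|f|\le2$, then $\|f\|_Q\le\|f\|_{Q'}+2\,\mathrm{TV}(Q,Q')$. Combining this with (1) and Lemma 2.1(b) gives, for all $G,G'$,

$$
\|T(G')-\mu\|_{G_X}\le C\{s_{G,G_X}(\mu)+\mathrm{TV}(G,G')\}. \tag{14}
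$$

For (a), apply (14) at the law $F$ and use Lemma 2.1(c).

For (b), apply (14) at the clean empirical law $G_n$, whose covariate marginal we call $Q_n$. Every permitted $\mathcal D'$ has an empirical law within $\epsilon$ of $G_n$. By Lemma 2.1(c) and (d),

$$Es_{G_n,Q_n}(\mu)\le2\|\mu-\mu_0\|_P+C\sqrt{d/n}.$$

Also $E\|\mu-\mu_0\|_{Q_n}=\|\mu-\mu_0\|_P$.

For (c), take $Q$ as in B.5. Exchangeability, (1) and Lemma 2.1 give

$$E\|\widetilde\mu_{\mathcal D}-\mu\|_{G_X}=E\|T(G_k,Q)-\mu\|_Q\le C\big(\|\mu-\mu_0\|_P+\epsilon+\sqrt{d/n}\big).$$

Replacing $G_X$ by $P$ on the left costs at most $2\epsilon$.

In each part, the triangle inequality and the infimum over $\mu$ complete the proof. ∎

### B.8 Proof of Theorem 5.2

We use the minimum distance criterion of Mahalanabis and Štefankovič (2008), in the form

$$s_G(p)=\sup_{p'\in\mathcal P}\int\mathrm{sign}(p-p')\,(p\,d\Lambda-dG)\ge0.$$

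Directly from the definition,

$$\|p-p'\|_\Lambda\le s_G(p)+s_G(p'),\qquad\|s_G-s_{G'}\|_\infty\le2\,\mathrm{TV}(G,G'),\qquad s_G(p)\le2\,\mathrm{TV}(p,G).$$

For fixed $p$, the argument of Lemma 2.1(d) gives $E|s_{G_n}(p)-s_G(p)|\le C\sqrt{d/n}$.

Let $h_p(z,t)=\mathbf 1\{t<p(z)\}$ for $t>0$, and take $\lambda=\Lambda\otimes\mathrm{Leb}$. Each $h_p$ has integral one, and $s_G$ is compatible with $\lambda$. Using the $\sigma$-finite case of Theorem 3.1, set

$$q_G(z)=\int_0^\infty\mathcal R(s_G,\lambda)(z,t)\,dt\ge0.$$

Then $\|q_G-p\|_\Lambda\le Cs_G(p)$ and $\|q_G-q_{G'}\|_\Lambda\le C\sqrt d\,\mathrm{TV}(G,G')$.

It remains to normalize. Fix $p_0\in\mathcal P$ and define

$$N(q)=\frac q{\max(1,\|q\|_\Lambda)}+(1-\|q\|_\Lambda)_+\,p_0.$$

This map is $3$-Lipschitz in $L^1(\Lambda)$. It sends nonnegative integrable functions to probability densities and fixes every probability density. Put $\widehat p_{\mathcal D}=N(q_{G_n})$. The influence bound follows at once. For every permitted $\mathcal D'$ and every $p\in\mathcal P$,

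$$\mathrm{TV}(\widehat p_{\mathcal D'},G)\le\mathrm{TV}(p,G)+C\{s_{G_n}(p)+2\epsilon\}.$$

Take expectations and then the infimum over $p$. ∎
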